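# Consistent Low-Rank Approximation with Few Factor Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maintain a $(1+\varepsilon)$-optimal rank-$k$ approximation of a growing matrix while replacing as few of its $k$ factors as possible. Earlier work measured the movement of the spanned subspace, and its bounds on the number of replaced factors are quadratic in $k$. For streams of aspect ratio $\kappa$, we give a randomized algorithm that makes $O(k\varepsilon^{-1}\log^6(\kappa/\varepsilon))$ factor switches in expectation, which is optimal up to logarithmic factors. We also give a deterministic algorithm with $O(k^{3/2}\varepsilon^{-1}\log^{3/2}(\kappa/\varepsilon))$ factor switches, and prove that every deterministic algorithm needs $\Omega(k^{3/2}\varepsilon^{-1/2}\log\kappa/\log k)$. The optimal exponent of $k$ is therefore $1$ with randomization and $3/2$ without it.

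## 1 Introduction

Consistent low-rank approximation (Woodruff and Zhou, 2026) asks for a principal component analysis of a growing data set that stays accurate and changes little. Rows $a_1,\dots,a_n\in\mathbb R^d$ arrive one at a time, and we write $C_t=\sum_{s\le t}a_sa_s^\top$. After row $t$, the algorithm outputs a set $\mathcal B_t$ of at most $k$ vectors, called *factors*. Let $P_{\mathcal B}$ be the orthogonal projection onto the span of $\mathcal B$, and let $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$ be the eigenvalues of $C$. Define
$$
\mathrm{cost}(\mathcal B,C)=\operatorname{tr}\big((I-P_{\mathcal B})C\big),\qquad \mathrm{OPT}_k(C)=\sum_{i>k}\lambda_i(C).
$$
These are the squared Frobenius errors of $\mathcal B$ and of the best rank-$k$ approximation. Given $\varepsilon\in(0,1]$, an algorithm is *accurate* if
$$
\mathrm{cost}(\mathcal B_t,C_t)\le(1+\varepsilon)\,\mathrm{OPT}_k(C_t)\quad\text{for all }t.
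$$

In applications, each factor $b$ defines a feature $x\mapsto\langle b,x\rangle$ that is stored and passed to downstream learners. Replacing a factor means recomputing that feature and updating whatever depends on it. This suggests two costs, the numbers of *solution switches* and of *factor switches*. With $\mathcal B_0=\emptyset$, they are
$$
\mathrm{Sol}=\sum_{t=1}^n\mathbb 1[\mathcal B_t\ne\mathcal B_{t-1}],\qquad
\mathrm{Fac}=\sum_{t=1}^n|\mathcal B_t\setminus\mathcal B_{t-1}|\ \le\ k\cdot\mathrm{Sol}.
$$
The second is the analogue of the number of replaced centers in consistent clustering. There, the first bound was quadratic in $k$ (Lattanzi and Vassilvitskii, 2017), and it was later made nearly linear (Fichtenberger et al., 2021).

Woodruff and Zhou mention counting changed vectors, but adopt the basis-independent cost $\sum_t\|P_{\mathcal B_t}-P_{\mathcal B_{t-1}}\|_F^2$. Between solutions of rank $k$, this cost is at most twice the number of factor switches. No converse holds, because an arbitrarily small tilt of a subspace can move every factor out of it. To our knowledge, the best available bound on $\mathrm{Fac}$ is $k^2/\varepsilon^2$ times logarithmic factors. It comes from their observation that one can subsample the rows and recompute the solution after each sample. We ask whether the quadratic dependence on $k$ is necessary.

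**Our results.** Let $t_0$ be the first time at which $C_t$ has rank $k+1$. The *aspect ratio* of the stream is $\operatorname{tr}(C_n)/\mathrm{OPT}_k(C_{t_0})$, that is, the total squared norm divided by the smallest positive optimal cost. Our algorithms are given an upper bound $\kappa$ on it. Necessarily $\kappa\ge k+1$. With $\iota=\log_2(\kappa/\varepsilon)$, we prove the following bounds on $\mathrm{Fac}$.

| | Upper bound | Lower bound |
|---|---|---|
| Randomized, stream fixed in advance | $O(k\varepsilon^{-1}\iota^6)$ (Theorem 8) | $\Omega(k\varepsilon^{-1}\log\kappa)$ (Theorem 3) |
| Deterministic, or adaptive stream | $O(k^{3/2}\varepsilon^{-1}\iota^{3/2})$ (Theorem 4) | $\Omega(k^{3/2}\varepsilon^{-1/2}\log\kappa/\log k)$ (Theorem 7) |

Both algorithms output orthonormal factors, while the lower bounds allow arbitrary factors. The randomized algorithm is always accurate, and only its switching bound is in expectation. The deterministic bounds determine the exponent of $k$, but leave a gap of $\varepsilon^{-1/2}$ in addition to logarithmic factors.

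**Technical contributions.** Our main tool is a freezing lemma (Lemma 5). We fix a scalar threshold and group the top eigenvectors by the distance of their eigenvalues from it. In each group we freeze all but a subspace that sees a $\gamma$ fraction of every direction spanned there by the new rows. The best cost attainable with the frozen factors then grows at most about $1/\gamma$ times as fast as the optimum. This needs no eigenvalue gap and no bound on the size of the new rows. The constant is sharp enough to apply the lemma recursively $\log k$ times.

Our second contribution is the $k^{3/2}$ lower bound. The adversary tilts the optimal subspace slightly, at a very small increase of the optimal cost. It then inserts rows that leave the optimal cost essentially unchanged but expose the error in the factors that the algorithm has kept. For constant $\varepsilon$, a round of $O(\sqrt k)$ rows forces half of the factors to change.

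**Related work.** The closest work is Woodruff and Zhou (2026). For their subspace cost they state bounds of $k^{3/2}\varepsilon^{-2}$ for bounded integer matrices and $k\varepsilon^{-2}$ for well-conditioned streams, up to logarithmic factors. Both algorithms may recompute all $k$ singular vectors after every sampled row. From their paper we take the plan of first shortening the stream, the use of epochs that end after few rows or a small growth of the optimum, the idea of leaving the bottom factors replaceable, and the instance in Theorem 3. Online PCA (Boutsidis et al., 2015; Bhaskara et al., 2019) is a different problem, in which embeddings are irrevocable and more than $k$ dimensions may be used.

Our stream reduction is a deterministic variant of online ridge leverage score sampling (Cohen et al., 2016, 2017; Braverman et al., 2020), with the usual log-determinant analysis. Holding a scalar estimate fixed, so that an update changes few members of a set, was used by Dong et al. (2020) to bound item switches in assortment bandits. We also use determinant-increasing exchanges as in Gu and Eisenstat (1996), and a rebuilding hierarchy in the style of Bentley and Saxe (1980).

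**Conventions.** We work in exact real arithmetic and do not optimize time or memory. For a subspace $W$, $C|_W$ denotes $P_WCP_W$ viewed as an operator on $W$. Before time $t_0$, all our algorithms output the Gram–Schmidt basis of the rows. This has zero error and makes at most $k$ switches. We therefore start at $t_0$ and scale so that $\mathrm{OPT}_k(C_{t_0})=\lambda_{k+1}(C_{t_0})=1$.

## 2 Warm-up: $O(k\varepsilon^{-1}\log\kappa)$ solution switches

We first replace the input by a short stream of synthetic rows.

> **Algorithm 1 (Reduce).** Set $\hat C=C_{t_0}$ and $\sigma=1/k$. At each time $t>t_0$, repeat the following steps as long as some $x$ satisfies $x^\top(C_t-\hat C)x>\frac\varepsilon5\,x^\top(\hat C+\sigma I)x$.
> 1. With $\Delta=C_t-\hat C$, emit the row $h=\Delta x/\sqrt{x^\top\Delta x}$ and add $hh^\top$ to $\hat C$.
> 2. While $\mathrm{OPT}_k(\hat C)\ge2k\sigma$, double $\sigma$.

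**Lemma 1.** *Algorithm 1 emits $N=O(k\varepsilon^{-1}\log\kappa)$ rows and keeps $C_{t_0}\preceq\hat C\preceq C_t$. At the end of each time $t$, every set $\mathcal B$ of at most $k$ vectors with*
$$
\mathrm{cost}(\mathcal B,\hat C)\le(1+\varepsilon/2)\,\mathrm{OPT}_k(\hat C)\tag{1}
$$
*satisfies $\mathrm{cost}(\mathcal B,C_t)\le(1+\varepsilon)\mathrm{OPT}_k(C_t)$.*

The proof is in Appendix A. Outputting the top $k$ eigenvectors of $\hat C$ gives the following.

**Theorem 2.** *There is an accurate deterministic algorithm with $\mathrm{Sol}=O(k\varepsilon^{-1}\log\kappa)$, and hence $\mathrm{Fac}=O(k^2\varepsilon^{-1}\log\kappa)$.*

In the algorithms of Sections 3 and 4, "row" means an emitted row, and the goal is to maintain (1) after each one. If several rows are emitted at one time, we output only the last solution, which cannot increase $\mathrm{Fac}$. We will use throughout that $\lambda_{k+1}(\hat C)\ge1$ and $\operatorname{tr}\hat C\le\kappa$.

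**The lower bound.** The following bound holds even if the stream is known in advance. It is proved in Appendix D.1.

**Theorem 3.** *For every $k\ge1$, $\varepsilon\in(0,1]$ and $\kappa\ge(10k)^4$, there is a stream of aspect ratio at most $\kappa$ on which every accurate sequence of outputs has $\mathrm{Fac}=\Omega(k\varepsilon^{-1}\log\kappa)$.*

## 3 Achieving $\tilde O(k^{3/2})$ factor switches deterministically

**Theorem 4.** *There is an accurate deterministic algorithm with orthonormal factors and $\mathrm{Fac}=O(k^{3/2}\varepsilon^{-1}\iota^{3/2})$.*

We first describe which factors can safely be left unchanged.

**Strata and covers.** Let $C\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$, with $\lambda_{k+1}\ge1$ and $\operatorname{tr}C\le\kappa$. Fix an integer $1\le j\le k$ and numbers $\xi,\zeta\in(0,1]$. Put
$$
U=\operatorname{span}(u_1,\dots,u_{k-j}),\qquad\theta=\frac{\lambda_{k-j+1}}{1+\zeta}.
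$$
Group the indices $i\le k-j$ by the value of $\lfloor\log_{1+\xi}((\lambda_i-\theta)/(\zeta\theta))\rfloor$. The span $E$ of the eigenvectors in one group is a *stratum*, and $d_E$ denotes its dimension. Since $\zeta\theta\le\lambda_i-\theta\le\kappa$ and $\theta\ge1/2$, the number of strata is at most
$$
c(\xi,\zeta)=1+\log_{1+\xi}(2\kappa/\zeta).
$$

For $\gamma\in(0,1]$, a subspace $R$ *$\gamma$-covers* a subspace $V$ if $\|P_Rv\|^2\ge\gamma\|v\|^2$ for all $v\in V$. Given a matrix $H$ of new rows, let $V_E$ be the projection of its row space onto $E$.

**Lemma 5 (Freezing lemma).** *Let $C'=C+H^\top H$, where $H$ has at most $j$ rows. Suppose that each stratum $E$ has a subspace $R_E\subseteq E$ that $\gamma$-covers $V_E$. Let $F\subseteq U$ be orthogonal to every $R_E$, and put $\beta=(1+\xi)/\gamma$. Then*
$$
\mathrm{OPT}_{k-\dim F}(C'|_{F^\perp})\le(1+\zeta)\Big(\mathrm{OPT}_k(C)+\beta\big(\mathrm{OPT}_k(C')-\mathrm{OPT}_k(C)\big)\Big).
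$$

The left side is the cost of the best rank-$k$ solution that contains $F$. The next lemma maintains a cover while changing few of the vectors orthogonal to it. Both lemmas are proved in Appendix B.

**Lemma 6.** *Let $\gamma\le1/2$. Suppose that a subspace $V\subseteq E$ starts at $\{0\}$ and grows by one dimension at a time. One can deterministically maintain an orthonormal set $\mathcal F\subseteq E$, initially a basis of $E$, whose orthogonal complement $R$ in $E$ has dimension $\dim V$ and $\gamma$-covers $V$. During the first $p$ growth steps, at most $p(1+2\gamma d_E)\ln d_E$ new vectors enter $\mathcal F$.*

**The algorithm.** Set
$$
\xi=1,\quad\zeta=\frac\varepsilon8,\quad c=\min\{k,c(\xi,\zeta)\},\quad j=\big\lceil\sqrt{k/c}\,\big\rceil,\quad\gamma=\frac1{2\sqrt{k\ln(3k)}},\quad\beta=\frac2\gamma.
$$

> **Algorithm 2 (Deterministic freezing).** An epoch begins by setting $C=\hat C$, computing the strata of $C$, and choosing an orthonormal basis $\mathcal F_E$ of each stratum. Begin an epoch at time $t_0$. After each row:
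> 1. Begin a new epoch if more than $j$ rows have arrived in the current one, or if $\mathrm{OPT}_k(\hat C)>(1+\frac{\varepsilon}{4\beta})\mathrm{OPT}_k(C)$.
> 2. Otherwise, update each $\mathcal F_E$ by Lemma 6, with $V_E$ defined by the rows of the epoch.
>
> At all times, let $F$ be the span of $\bigcup_E\mathcal F_E$. Output $\bigcup_E\mathcal F_E$ together with the top $k-\dim F$ eigenvectors of $\hat C|_{F^\perp}$.

The output is orthonormal. To prove Theorem 4, we bound its error and then its switches.

**Upper bounding the error.** By Lemma 5 and the rule for ending epochs, the output has cost at most $(1+\varepsilon/8)(1+\varepsilon/4)\mathrm{OPT}_k(C)$ on $\hat C$. Since $C\preceq\hat C$, this implies (1).

**Upper bounding the number of factor switches.** There are three sources of switches.

First, each epoch begins with at most $k$ new factors. Because $1\le\mathrm{OPT}_k(\hat C)\le\kappa$, there are at most $1+N/j+O(\beta\varepsilon^{-1}\log\kappa)$ epochs.

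Second, each row may change all the factors outside $F$. Their number is
$$
k-\dim F=j+\sum_E\dim V_E\le(c+1)j\le4\sqrt{kc}.
$$

Third, the sets $\mathcal F_E$ change. By Lemma 6, the amortized number of their new vectors per row is at most
$$
\sum_E(1+2\gamma d_E)\ln d_E\le\sum_E\sqrt{d_E}+2\gamma k\ln k\le\sqrt{kc}+\sqrt{k\ln(3k)}.
$$

Both $c$ and $\ln(3k)$ are $O(\iota)$. The total is therefore
$$
O\big(k+N\sqrt{k\iota}+k\beta\varepsilon^{-1}\log\kappa\big)=O(k^{3/2}\varepsilon^{-1}\iota^{3/2}),
$$
which proves Theorem 4. ∎

**The lower bound.** In Appendix D.2 we show that the exponent $3/2$ cannot be improved.

**Theorem 7.** *Let $k$ exceed a universal constant, and let $\varepsilon\in[1/k,1]$ and $\kappa\ge k^7$. Against any accurate algorithm, an adversary that sees the outputs can generate a stream in $\mathbb R^{k+1}$ of aspect ratio at most $\kappa$ on which*
$$
\mathrm{Fac}=\Omega\left(\frac{k^{3/2}}{\sqrt\varepsilon}\cdot\frac{\log\kappa}{\log k}\right).
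$$
*For a deterministic algorithm, this stream can be fixed in advance.*

## 4 Achieving $\tilde O(k)$ factor switches with randomization

When the stream is fixed in advance, a random subspace covers the coming rows without any maintenance. We use this to freeze almost half of the factors, and we recurse on the rest.

**Theorem 8.** *There is a randomized algorithm with orthonormal factors that is always accurate and, on every fixed stream of aspect ratio at most $\kappa$, satisfies $\mathbb E[\mathrm{Fac}]=O(k\varepsilon^{-1}\iota^6)$.*

The following lemma is proved in Appendix C.

**Lemma 9.** *Let $V\subseteq E$ be a fixed subspace of dimension at most $j$. A uniformly random subspace of $E$ of dimension $\min\{d_E,\lceil d_E/2+3\sqrt{d_Ej}\rceil\}$ fails to $\frac12$-cover $V$ with probability at most $2e^{-j/2}$.*

**The algorithm.** In this section, set
$$
\xi=\frac1{8+2\ln k},\quad\eta=\frac{\varepsilon\xi}{12},\quad\zeta=\xi\eta,\quad c=c(\xi,\zeta),\quad\beta=2(1+\xi),
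$$
$$
K_l=k\Big(\frac{1+\xi}2\Big)^l,\qquad k_l=\lfloor K_l\rfloor,\qquad j_l=\Big\lfloor\frac{\xi^2K_l}{100c}\Big\rfloor.
$$
Let $L$ be the first $l\ge0$ with $j_l<2\ln(8k)$. Since $1\le K_L\le k(9/16)^L$, we have $L\le1/\xi$. Moreover,
$$
1/\xi=O(\iota),\qquad c=O(\iota^2),\qquad K_L=O(\iota^5).\tag{2}
$$

Each level $l<L$ holds a frozen subspace $F_l$ of dimension $k_l-k_{l+1}$. For $l\le L$, define
$$
W_l=(F_0\oplus\dots\oplus F_{l-1})^\perp,\qquad C^{(l)}=\hat C|_{W_l},\qquad O_l=\mathrm{OPT}_{k_l}(C^{(l)}).
$$
The space $W_l$ has codimension $k-k_l$, so interlacing gives $\lambda_{k_l+1}(C^{(l)})\ge\lambda_{k+1}(\hat C)\ge1$. Thus the definitions of Section 3 apply to $C^{(l)}$ with rank $k_l$ and parameters $j_l,\xi,\zeta$.

> **Algorithm 3 (Randomized freezing).** An epoch of level $l$ begins by computing the strata of $C^{(l)}$ and drawing a fresh $R_E$ in each, as in Lemma 9 with $j=j_l$. Choose $k_l-k_{l+1}$ orthonormal vectors in the sum of the strata, orthogonal to every $R_E$. Their span is $F_l$.
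>
> At time $t_0$, begin epochs at levels $0,\dots,L-1$ in order. After each row, visit the levels in the same order, and begin a new epoch at level $l$ if any of the following holds:
> 1. Level $l-1$ has just begun one.
> 2. More than $j_l$ rows have arrived in the current epoch.
> 3. $\ln O_l$ has grown by more than $\eta$ since the epoch began.
> 4. Some $R_E$ fails to $\frac12$-cover the space $V_E$ defined by the rows of the epoch.
>
> Output the chosen bases of $F_0,\dots,F_{L-1}$ and the top $k_L$ eigenvectors of $C^{(L)}$.

There is room to choose $F_l$. Indeed, $\dim R_E\le d_E/2+4\sqrt{d_Ej_l}$, so Cauchy–Schwarz gives
$$
j_l+\sum_E\dim R_E\le\frac{K_l}2+5\sqrt{cK_lj_l}\le K_{l+1}.
$$
The left side is an integer and hence at most $k_{l+1}$, while the strata have total dimension $k_l-j_l$.

**Upper bounding the error.** Let $s$ be the start of an epoch of level $l$, and let $t$ be any moment of that epoch. We have $O_{l+1}(s)\ge O_l(s)$, since $O_{l+1}$ is the optimum of level $l$ constrained to contain $F_l$. Lemma 5 and the inequality $1+\beta x\le(1+x)^\beta$ give
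$$
\ln\frac{O_{l+1}(t)}{O_{l+1}(s)}\le\ln\frac{O_{l+1}(t)}{O_l(s)}\le\zeta+\beta\ln\frac{O_l(t)}{O_l(s)}.\tag{3}
$$
The right side is at most $\zeta+\beta\eta\le3\eta$, and $O_l(s)\le O_l(t)$. Hence $O_{l+1}\le e^{3\eta}O_l$ at all times. The output has cost
$$
O_L\le e^{3\eta L}O_0\le e^{\varepsilon/4}\,\mathrm{OPT}_k(\hat C),
$$
which implies (1).

**Upper bounding the number of factor switches.** Let $X_l$ be the number of epochs of level $l$. Regard the whole run as one epoch of level $-1$, so $X_{-1}=1$. During an epoch of level $l-1$, the space $W_l$ is fixed and $O_l$ is nondecreasing. Let $\rho_l$ be the total growth of $\ln O_l$ within epochs of level $l-1$. Then $\rho_0\le\ln\kappa$, and summing (3) over the epochs of level $l$ gives
$$
\rho_{l+1}\le\beta\rho_l+\zeta X_l.\tag{4}
$$

Attribute each new epoch to the first rule that applies. The initial epoch and Rule 1 account for $X_{l-1}$ epochs. Rule 2 accounts for at most $N/j_l$, and Rule 3 for at most $\rho_l/\eta$.

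For Rule 4, condition on the history just before the subspaces $R_E$ of an epoch are drawn. The strata are then fixed. So are the next $j_l$ rows, because Algorithm 1 is deterministic and ignores our outputs. Rule 4 can end this epoch only if some $R_E$ fails to cover the projection onto $E$ of the span of these rows. By Lemma 9, this has probability at most $2ke^{-j_l/2}\le1/4$. Thus Rule 4 accounts for at most $\mathbb EX_l/4$ epochs in expectation, and
$$
\mathbb EX_l\le\frac43\Big(\mathbb EX_{l-1}+\frac N{j_l}+\frac{\mathbb E\rho_l}\eta\Big).\tag{5}
$$

Put $x_l=K_l\,\mathbb EX_l$, $r_l=K_l\,\mathbb E\rho_l/\eta$ and $a=200cN/\xi^2$. Note that $a\ge NK_l/j_l$ for $l<L$. The factor $\beta$ in (4) is almost cancelled by the decrease in rank, because $\beta K_{l+1}/K_l=(1+\xi)^2\le1+3\xi$. So (5) and (4) become
$$
x_l\le\tfrac34x_{l-1}+\tfrac43(a+r_l),\qquad r_{l+1}\le(1+3\xi)r_l+\xi x_l.
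$$
Let $B_l=(1+9\xi)^l(k+a+k\eta^{-1}\ln\kappa)$. Starting from $x_{-1}\le2k$ and $a+r_0\le B_0$, induction gives $a+r_l\le B_l$ and $x_l\le6B_l\le6e^9B_0$ for all $l<L$.

An epoch of level $l$ introduces at most $K_l$ vectors for $F_l$, and each row changes at most $K_L$ other factors. By (2) and Lemma 1, $B_0=O(k\varepsilon^{-1}\iota^5)$. Therefore
$$
\mathbb E[\mathrm{Fac}]\le k+6e^9LB_0+(N+1)K_L=O(k\varepsilon^{-1}\iota^6),
$$
which proves Theorem 8. ∎

## 5 Conclusion

For constant $\varepsilon$, maintaining a near-optimal rank-$k$ approximation takes $\tilde\Theta(k)$ factor switches with randomization and $\tilde\Theta(k^{3/2})$ without it, where the tildes hide powers of $\log\kappa$. We have not determined whether the deterministic dependence on $\varepsilon$ is $\varepsilon^{-1/2}$, $\varepsilon^{-1}$ or in between. The optimal logarithmic factors also remain open.

## References

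- J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
- A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.
- C. Boutsidis, D. Garber, Z. Karnin and E. Liberty. Online principal components analysis. *SODA*, 2015.
- V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.
- M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.
- M. B. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
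- K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. *ICML*, 2020.
- H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard and O. Svensson. Consistent $k$-clustering for general metrics. *SODA*, 2021.
- M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.
- S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.
- D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

# Appendix

## A Proof of Lemma 1

By Cauchy–Schwarz, $hh^\top\preceq\Delta$, so $\hat C\preceq C_t$ is preserved. Initially and after each execution of Step 2, we have $k\sigma\le\mathrm{OPT}_k(\hat C)<2k\sigma$.

**The number of rows.** Consider $\Phi=\ln\det(I+\hat C/\sigma)\ge0$. An emitted row satisfies
$$
h^\top(\hat C+\sigma I)^{-1}h\ge\frac{\langle h,x\rangle^2}{x^\top(\hat C+\sigma I)x}>\frac\varepsilon5,
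$$
so it raises $\Phi$ by more than $\ln(1+\varepsilon/5)$.

After this rank-one addition, interlacing gives $\sum_{i>k+1}\lambda_i(\hat C)<2k\sigma$. Since $\ln\frac{1+u}{1+u/2}\le\min\{\ln2,u/2\}$ for $u\ge0$, each doubling of $\sigma$ lowers $\Phi$ by at most $(k+1)\ln2+k$. There are at most $\log_2\kappa$ doublings. Finally, $\Phi\le k\ln(1+k\kappa)+2k$ after every execution of Step 2. It follows that $N\ln(1+\varepsilon/5)=O(k\log\kappa)$.

**The error.** At the end of time $t$, the matrix $\Delta=C_t-\hat C$ satisfies $0\preceq\Delta\preceq\frac\varepsilon5(\hat C+\sigma I)$. Let $P=P_{\mathcal B}$, let $P^*$ be an optimal rank-$k$ projection for $C_t$, and let $\Pi$ project onto the sum of their ranges. Then
$$
\operatorname{tr}((I-\Pi)\Delta)\le\operatorname{tr}((I-P^*)\Delta)\le\mathrm{OPT}_k(C_t)-\mathrm{OPT}_k(\hat C).
$$
The matrix $\Pi-P$ is a projection of rank at most $k$, and $\Pi-P\preceq I-P$. By (1),
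$$
\operatorname{tr}((\Pi-P)\Delta)\le\frac\varepsilon5\big(\mathrm{cost}(\mathcal B,\hat C)+k\sigma\big)\le\frac\varepsilon2\,\mathrm{OPT}_k(\hat C).
$$
Adding these two inequalities to (1) gives $\mathrm{cost}(\mathcal B,C_t)\le\mathrm{OPT}_k(C_t)+\varepsilon\,\mathrm{OPT}_k(\hat C)$, which proves the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 5

Let $d$ be the dimension of the ambient space, and put $w=\mathrm{OPT}_k(C')-\mathrm{OPT}_k(C)$. We pass through an auxiliary matrix in which the new rows are shrunk along $U$:
$$
T=I+(\sqrt\beta-1)P_U,\qquad\bar C=C+T^{-1}H^\top HT^{-1}.
$$

**Step 1: $\mathrm{OPT}_k(\bar C)\le\mathrm{OPT}_k(C)+\beta w$.** Write $C-\lambda_{k+1}I=C_+-C_-$, where $C_\pm\succeq0$ are the positive and negative parts. Every projection $Q$ of rank $d-k$ satisfies
$$
\operatorname{tr}(QC)=\mathrm{OPT}_k(C)+\operatorname{tr}(QC_+)+\operatorname{tr}((I-Q)C_-).\tag{6}
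$$
Now let $Q$ project onto a span $\mathcal N$ of $d-k$ bottom eigenvectors of $C'$. Then
$$
w=\operatorname{tr}(QC_+)+\operatorname{tr}((I-Q)C_-)+\operatorname{tr}(QH^\top H).\tag{7}
$$

If $S\succeq I$ and $Z$ has orthonormal columns, the projection onto the range of $SZ$ is
$$
SZ(Z^\top S^2Z)^{-1}Z^\top S\preceq SZZ^\top S.
$$
Let $\bar Q$ project onto $T\mathcal N$. Then $I-\bar Q$ projects onto $T^{-1}\mathcal N^\perp$. Taking $S=T$ and $S=\sqrt\beta\,T^{-1}$ gives
$$
\bar Q\preceq TQT,\qquad I-\bar Q\preceq\beta\,T^{-1}(I-Q)T^{-1}.
$$
We have $TC_+T\preceq\beta C_+$ because $T$ commutes with $C$. We also have $T^{-1}C_-T^{-1}=C_-$ because $C_-$ vanishes on $U$. Therefore
$$
\begin{aligned}
\operatorname{tr}(\bar QC_+)&\le\beta\operatorname{tr}(QC_+),\\
\operatorname{tr}((I-\bar Q)C_-)&\le\beta\operatorname{tr}((I-Q)C_-),\\
\operatorname{tr}(\bar QT^{-1}H^\top HT^{-1})&\le\operatorname{tr}(QH^\top H).
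\end{aligned}
$$
Applying (6) to $\bar Q$ and using (7), we get $\mathrm{OPT}_k(\bar C)\le\operatorname{tr}(\bar Q\bar C)\le\mathrm{OPT}_k(C)+\beta w$.

**Step 2: a map into the covers.** For a stratum $E$, let the columns of $Z$ be an orthonormal basis of $V_E$. The cover condition says that $Z^\top P_{R_E}Z\succeq\gamma I$. For $y\in E$, define
$$
Jy=P_{R_E}Z(Z^\top P_{R_E}Z)^{-1}Z^\top y,
$$
with $Jy=0$ if $V_E=\{0\}$. Then $Jy\in R_E$ and $\|Jy\|^2\le\|y\|^2/\gamma$. Also $Z^\top Jy=Z^\top y$, so $HJy=Hy$. Extend $J$ linearly to $U$.

For any real $x\le\theta$, the numbers $\lambda_i-x$ within a stratum are positive and differ by a factor of at most $1+\xi$. The strata are orthogonal and invariant under $C$, so
$$
(Jy)^\top(C-xI)(Jy)\le\beta\,y^\top(C-xI)y\qquad(y\in U,\ x\le\theta).
$$
Define $\Gamma=\beta^{-1/2}JP_U+(I-P_U)$. Its range lies in $F^\perp$, and $H\Gamma=HT^{-1}$. Consequently, for every vector $v$ and every $x\le\theta$,
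$$
(\Gamma v)^\top(C'-xI)(\Gamma v)\le v^\top(\bar C-xI)v.\tag{8}
$$

**Step 3: comparing eigenvalues.** Let $\mu_1\le\mu_2\le\cdots$ and $\bar\mu_1\le\bar\mu_2\le\cdots$ be the eigenvalues of $C'|_{F^\perp}$ and $\bar C$, now in increasing order. We claim that $\mu_i\le(1+\zeta)\bar\mu_i$ for all $i\le d-k$.

The subspace $U^\perp\cap\ker H$ lies in $F^\perp$ and has dimension at least $d-k$. On it, the Rayleigh quotient of $C'$ is at most $\lambda_{k-j+1}=(1+\zeta)\theta$. By Courant–Fischer, $\mu_i\le(1+\zeta)\theta$. This proves the claim when $\bar\mu_i\ge\theta$.

Otherwise, take any $x\in(\bar\mu_i,\theta)$. The form $\bar C-xI$ is negative definite on an $i$-dimensional subspace. By (8), $\Gamma$ is injective on this subspace, and $C'-xI$ is negative definite on its image. Hence $\mu_i<x$, and letting $x\downarrow\bar\mu_i$ proves the claim.

Summing over $i\le d-k$ gives $\mathrm{OPT}_{k-\dim F}(C'|_{F^\perp})\le(1+\zeta)\mathrm{OPT}_k(\bar C)$. Step 1 completes the proof. ∎

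### B.2 Proof of Lemma 6

For $f\in\mathcal F$, put $g_f=P_Vf$. Consider the operator
$$
M=(P_R)|_V=I_V-\sum_{f\in\mathcal F}g_fg_f^\top.
$$
We keep $\dim R=\dim V$ and $0<\det M\le1$. Initially $V=\{0\}$ and $\det M=1$ by convention. The cover condition is $M\succeq\gamma I_V$.

**When $V$ grows.** Suppose that $V$ grows to $V'$, and let $M'=(P_R)|_{V'}$. The nonzero eigenvalues of $M'$ are those of $(P_{V'})|_R$. This operator dominates $(P_V)|_R$, whose determinant is $\det M$. So $M'$ has a one-dimensional kernel, and the product of its nonzero eigenvalues is at least $\det M$.

Let $v$ be a unit vector in the kernel. Then $v\perp R$, so some $f\in\mathcal F$ has $\langle f,v\rangle^2\ge1/d_E$. Delete $f$ from $\mathcal F$. With $g=P_{V'}f$, the new determinant is
$$
\det(M'+gg^\top)=g^\top\operatorname{adj}(M')\,g\ge\frac{\det M}{d_E}.
$$

**Restoring the cover.** While $M$ has an eigenvalue below $\gamma$, we have
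$$
\sum_{f\in\mathcal F}g_f^\top M^{-1}g_f=\operatorname{tr}(M^{-1}-I_V)>\frac1\gamma-1\ge\frac1{2\gamma}.
$$
Choose $f$ with $g_f^\top M^{-1}g_f\ge1/(2\gamma d_E)$. The space $R\oplus\operatorname{span}(f)$ has dimension $\dim V+1$, so it contains a unit vector $f'\perp V$. Replace $f$ by $f'$. The set $\mathcal F$ remains orthonormal, and $M$ becomes $M+g_fg_f^\top$. Thus $\ln\det M$ grows by at least
$$
\ln\Big(1+\frac1{2\gamma d_E}\Big)\ge\frac1{1+2\gamma d_E}.
$$

Each growth step lowers $\ln\det M$ by at most $\ln d_E$, and $\ln\det M$ never exceeds its initial value $0$. This gives the stated bound on the number of replacements. ∎

## C Proof of Lemma 9

We use Theorem II.13 of Davidson and Szarek (2001). Let $G$ be an $m\times p$ matrix of independent standard Gaussians, and let $t\ge0$. Then $\sigma_{\max}(G)\le\sqrt m+\sqrt p+t$ except with probability $e^{-t^2/2}$. If $m\ge p$, then also $\sigma_{\min}(G)\ge\sqrt m-\sqrt p-t$ except with probability $e^{-t^2/2}$.

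Let $R$ be the random subspace, $q=\dim R$ and $p=\dim V$. We may assume $q<d_E$ and $p\ge1$. Note that $q\ge\sqrt{d_Ej}\ge p$.

By rotation invariance, we may fix $R$ to be the span of the first $q$ coordinates and take $V$ to be the range of a $d_E\times p$ Gaussian matrix. Let $G_1$ consist of its first $q$ rows and $G_2$ of the others. The cover condition holds if $\sigma_{\min}(G_1)\ge\sigma_{\max}(G_2)$. Now
$$
\sqrt q-\sqrt{d_E-q}=\frac{2q-d_E}{\sqrt q+\sqrt{d_E-q}}\ge\frac{6\sqrt{d_Ej}}{\sqrt{2d_E}}>4\sqrt j.
$$
The two singular value bounds with $t=\sqrt j$ finish the proof. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3

Split the coordinates of $\mathbb R^{2k}$ into two blocks of size $k$. First insert the standard basis, so that $\mathrm{OPT}_k(C_{t_0})=1$. In phase $p=1,2,\dots$, insert $k$ rows that raise the diagonal entries of one block to $(1+4\varepsilon)^p$, alternating between the blocks.

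At the end of phase $p$, put $b=(1+4\varepsilon)^{p-1}$. Let $P$ be the projection of the output, and let $\Pi$ project onto the larger block. The optimal cost is $kb$. Since $\operatorname{tr}P\le k$, the cost of the output is at least
$$
kb+4\varepsilon b\,\big(k-\operatorname{tr}(P\Pi)\big).
$$
Accuracy forces $\operatorname{tr}(P\Pi)\ge3k/4$. For $p\ge2$, the trace on the same block was at most $k/4$ one phase earlier. Each new factor adds at most $1$ to this trace, so the phase has at least $k/2$ factor switches.

We can run $\lfloor\ln(\kappa/2k)/\ln(1+4\varepsilon)\rfloor$ phases. This number is at least $4$ and is $\Omega(\varepsilon^{-1}\log\kappa)$. ∎

### D.2 Proof of Theorem 7

Let $\alpha=2^{-32}$ and assume $k\ge1024/\alpha$. Put
$$
r=\left\lfloor\sqrt{\frac{\alpha k}{1024\,\varepsilon}}\right\rfloor\ge1,\qquad\tau=8\varepsilon r.
$$
Since $1/k\le\varepsilon\le1$, these choices give
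$$
r\Big(2+\frac{16\tau}\alpha\Big)\le\frac k4,\qquad\frac\tau k\le\frac\alpha4.\tag{9}
$$

**The stream.** Write vectors as $(s,z)\in\mathbb R\times\mathbb R^k$. Inserting a row adds the square of a linear form to the quadratic form of $C_t$. The adversary keeps this quadratic form equal to
$$
q(s,z)=\omega s^2+(z-sy^*)^\top S(z-sy^*),\qquad S\succeq\Lambda I.
$$
The first $k+1$ rows are scaled coordinate vectors giving $\omega=1$, $y^*=0$ and $S=\Lambda I$ with $\Lambda=k^3$. Thus $\mathrm{OPT}_k(C_{t_0})=1$. The adversary then uses two moves.

- A *shift* by a vector $\Delta\ne0$ with $S\Delta=\Lambda\Delta$ adds $\Lambda\langle u,z-s(y^*+2\Delta)\rangle^2$, where $u=\Delta/\|\Delta\|$. Completing the square shows that this adds $\Delta$ to $y^*$, adds $\Lambda uu^\top$ to $S$, and adds $2\Lambda\|\Delta\|^2$ to $\omega$.
- A *pin* along a unit vector $u$ adds $k\Lambda\langle u,z-sy^*\rangle^2$. This adds $k\Lambda uu^\top$ to $S$ and leaves $\omega$ and $y^*$ unchanged.

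The stream consists of phases. A phase starts with $S=\Lambda I$ and some value $\omega=\omega_0$, and we set $\delta^2=\omega_0/(2r\Lambda)$. It has $r$ rounds. Each round consists of one shift with $\|\Delta\|\le\delta$, followed by at most $1+16\tau/\alpha$ pins. The moves are specified below.

By (9), a phase has at most $k/4$ moves. So throughout the phase,
$$
\omega\le2\omega_0,\qquad\operatorname{rank}(S-\Lambda I)\le k/4,\qquad S\preceq k^2\Lambda I.
$$
At the end of the phase, add at most $k$ squares of the form $\langle h,z-sy^*\rangle^2$ to raise $S$ to $k^2\Lambda I$. Then multiply $\Lambda$ by $k^2$.

In phase $p=0,1,\dots$, we have $\omega_0/\Lambda\le2^pk^{-3-2p}$, and $y^*$ moves by at most $r\delta\le\sqrt{k\omega_0/\Lambda}$. Hence, at all times,
$$
\omega/\Lambda\le2/k^3,\qquad\|y^*\|\le2/k.\tag{10}
$$
After $m$ phases, the trace is at most $(k+2)k^{3+2m}\le k^{5+2m}$. We can therefore run $\lfloor(\log_k\kappa-5)/2\rfloor=\Omega(\log\kappa/\log k)$ phases. Since $r=\Omega(\sqrt{k/\varepsilon})$, it remains to force $k/2$ factor switches in each round.

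**What accuracy requires.** The optimal cost is the least eigenvalue of $q$, which is at most $q(1,y^*)=\omega$. Any unit vector $(s,z)$ orthogonal to the output therefore has $q(s,z)\le(1+\varepsilon)\omega$. By (10), $\|z-sy^*\|^2\le4/k^3$, so $\|z\|\le3/k$ and $s^2\ge1-\varepsilon/4$.

In particular, no such vector has $s=0$. The output thus consists of exactly $k$ independent factors, and their span has a normal vector $(1,y)$. Moreover,
$$
q(1,y)\le\frac{(1+\varepsilon)\omega}{1-\varepsilon/4}\le(1+2\varepsilon)\omega.
$$
So the scaled error $x=(y^*-y)/\delta$ satisfies
$$
\|x\|^2\le\frac{x^\top Sx}\Lambda\le\frac{4\varepsilon\omega_0}{\Lambda\delta^2}=\tau.\tag{11}
$$

**Choosing the shift.** Let the factors at the start of a round be $(b_{i0},b_i)$ for $i=1,\dots,k$, with normal $(1,y_{\rm old})$. Since $b_{i0}=-\langle b_i,y_{\rm old}\rangle$, the vectors $b_i\in\mathbb R^k$ are independent. For $A\subseteq\{1,\dots,k\}$, let $P_A$ project onto $\operatorname{span}\{b_i:i\in A\}$.

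We claim that there is a nonzero $g\in\ker(S-\Lambda I)$ with $\|g\|\le1$ such that $x_0=(y^*-y_{\rm old})/\delta+g$ satisfies
$$
\|P_Ax_0\|^2>\alpha\qquad\text{whenever }|A|\ge k/2.\tag{12}
$$
Draw $g$ as a centered Gaussian on this kernel, with variance $1/(2k)$ in each direction. By Markov's inequality, $\|g\|\le1$ with probability at least $1/2$.

If $|A|\ge k/2$, the range of $P_A$ meets the kernel in a subspace $W$ of dimension at least $k/4$. A real Gaussian $G$ with variance $1/(2k)$ and any mean satisfies $\mathbb Ee^{-kG^2/\alpha}\le(1+1/\alpha)^{-1/2}\le\sqrt\alpha$. Hence
$$
\Pr\big[\|P_Ax_0\|^2\le\alpha\big]\le e^k\,\mathbb Ee^{-k\|P_Wx_0\|^2/\alpha}\le e^k\alpha^{k/8}=(e/16)^k.
$$
Summing over at most $2^k$ sets gives a probability below $1/2$, which proves the claim. The adversary shifts by $\Delta=\delta g$.

**Choosing the pins.** After each response of the algorithm, let $A$ index the original factors that have appeared in every output of the round. For $i\in A$, we have $\langle b_i,y\rangle=-b_{i0}=\langle b_i,y_{\rm old}\rangle$. Thus the current scaled error satisfies $P_Ax=P_Ax_0$. Put
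$$
v=P_Ax_0,\qquad\phi=\|v\|^2.
$$
If $|A|<k/2$, the round ends. Otherwise $\alpha<\phi\le\tau$ by (12) and (11), and the adversary pins along $v/\|v\|$.

Let primes denote the quantities after the next response. The pin, together with (11) and (9), gives
$$
\langle v,x'\rangle^2\le\frac{\phi\tau}k\le\frac{\phi\alpha}4\le\frac{\phi^2}4.
$$
Since $A'\subseteq A$, we have $\|v-v'\|^2=\phi-\phi'$. Using $v'=P_{A'}x'$, we get
$$
\phi'=\langle v',x'\rangle=\langle v,x'\rangle-\langle v-v',x'\rangle\le\frac\phi2+\sqrt{(\phi-\phi')\tau}.
$$
As $\phi-\phi'\le\tau$, this implies $\phi/2\le2\sqrt{(\phi-\phi')\tau}$, that is,
$$
\phi-\phi'\ge\frac{\phi^2}{16\tau}.
$$
So $1/\phi$ grows by at least $1/(16\tau)$ between consecutive pins. It is below $1/\alpha$ whenever a pin is made. The round therefore ends after at most $1+16\tau/\alpha$ pins, as required.

When it ends, more than $k/2$ of the original factors have been removed at some step. Every output has exactly $k$ factors, so each removal is matched by a new factor. The round thus has more than $k/2$ factor switches. ∎
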